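# THE WORST START FOR THE PRIMAL-DUAL ALGORITHM ON A RANDOM TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The primal-dual algorithm of Dantzig, Ford, and Fulkerson can be started from any feasible dual solution. Consider a transportation problem with $n$ sources and $n$ sinks, whose supplies and demands are independent and uniform on $[0,1]$, with one extra node to balance the totals. If the costs are also independent and uniform on $[0,1]$, then with high probability the worst start leads to $2^{n^{1/2+o(1)}}$ iterations. For arbitrary costs fixed in advance, it leads with high probability to at most $n^{O(1)}2^{\sqrt{2n}}$ iterations, and for suitable costs this bound is attained to within a polynomial factor.

## 1. INTRODUCTION

Ford and Fulkerson [6] solved the transportation problem by a sequence of maximal-flow problems. Dantzig, Ford, and Fulkerson [2] carried the method over to general linear programs. They reported good computational experience with transportation problems, left the initial dual solution to the user, and proved finite termination whatever solution is chosen.

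Zadeh [9] later constructed problems that require exponentially many iterations. His data are finely tuned, and Brunsch, Cornelissen, Manthey, Röglin, and Rösner [1] showed that random costs remove the difficulty. For an $n\times n$ problem with independent uniform costs, their theorem gives $O(n^3)$ expected iterations from the dual solution zero. Their lower bounds for costs of bounded density are also polynomial.

A starting solution, however, is usually computed from the data, and recently it has also been learned from related problems [3]. We ask whether, on random problems, the finite termination proved in [2] for every start can be strengthened to a polynomial bound.

It cannot. Let the costs, supplies, and demands be independent and uniform on $[0,1]$, with one extra balancing node, and fix $0<\tau<1/4$. With high probability there is a feasible start, within $n^{\tau-1}$ of zero in each coordinate, that requires at least $2^{n^{1/2-2\tau}}$ iterations however the restricted problems are solved (Theorem 1). We know of no earlier superpolynomial lower bound for the algorithm on such problems.

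The exponent $1/2$ is exact. For any costs chosen before the supplies and demands are drawn, with high probability no start requires more than $n^{O(1)}2^{\sqrt{2n}}$ iterations (Theorem 2). For suitable costs this is correct to within a polynomial factor (Theorem 3). The bad starts depend on the data, and we prove only that they exist.

The idea is that the start can put most of the nodes out of action and tie the others into rigid blocks. There are exponentially many ways to do this, and for one of them the random data cancel so accurately that the blocks form a very small copy of Zadeh's network.

The closest earlier work is that of Michel and Scott [8]. They used sums of random weights to obtain $2^{\Omega(\sqrt n)}$ steps of a local search for maximum cuts, on a graph designed for the purpose. In Theorem 1 the structure must be found inside the random problem. We also use Lueker's method [7] of following the measure of a set of attainable sums. The upper bound follows the familiar plan of showing that a long run forces many small quantities, as in [5].

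## 2. THE PRIMAL AND DUAL PROBLEMS

There are $n$ sources and $n$ sinks, called the *ordinary* nodes; put $N=2n$. The supply or demand of node $v$ is its *margin* $d_v$. The ordinary margins are independent and uniform on $[0,1]$. One *balancing* node, a source or a sink as required, makes total supply equal to total demand. Each source $i$ is joined to each sink $j$ by an arc of cost $c_{ij}$. The costs, including those for either kind of balancing node, are independent of the margins.

Logarithms are to base 2. "With high probability" means with probability tending to 1 as $n\to\infty$.

The primal problem is to minimize $\sum c_{ij}x_{ij}$ subject to

$$\sum_j x_{ij}+\varepsilon_i=d_i,\qquad \sum_i x_{ij}+\varepsilon_j=d_j,\qquad x\ge0,\quad\varepsilon\ge0, \tag{1}$$

with all errors $\varepsilon_v$ zero. A dual solution $\pi$ is feasible if $\pi_i+\pi_j\le c_{ij}$ for every arc. An arc is *tight* if equality holds.

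The restricted primal minimizes $w=\sum\varepsilon_v$ subject to (1), using tight arcs only. Its multipliers $\sigma$ maximize $\sum d_v\sigma_v$ subject to

$$\sigma_v\le1,\qquad \sigma_i+\sigma_j\le0\quad\text{on tight arcs}. \tag{2}$$

If $w=0$ the algorithm stops. Otherwise it replaces $\pi$ by $\pi+\theta\sigma$, with $\theta$ as large as feasibility permits. This is one *iteration*. Let $T(\pi)$ be the number of iterations from the start $\pi$, and let $T^*$ be its maximum over feasible starts.

The following holds with probability 1 and is assumed throughout.

(G) All margins are positive. Two different sets of nodes have equal total margin only if they are the set of all sources and the set of all sinks.

For a start $\pi^0$, put $\bar c_{ij}=c_{ij}-\pi^0_i-\pi^0_j$ and

$$\Psi(\lambda)=\max\Big\{\sum(\lambda-\bar c_{ij})x_{ij}:\ (x,\varepsilon)\text{ satisfies (1)}\Big\}.$$

By duality, a solution of (1) attains this maximum if there is a vector $y\ge0$ with

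$$y_i+y_j\ge\lambda-\bar c_{ij},\ \text{ with equality if }x_{ij}>0;\qquad y_v=0\ \text{ if }\varepsilon_v>0. \tag{3}$$

**Lemma 1.** *The multipliers are unique at each iteration, and $T(\pi^0)$ is the number of breakpoints of $\Psi$ in $(0,\infty)$.*

*Proof.* The vector $(1-\sigma)/2$ is a fractional node cover of the tight arcs having least total margin. The graph is bipartite, so the extreme covers are sets of nodes. When $w>0$, condition (G) makes the least cover unique.

After an iteration the old $x$ still uses tight arcs, so $w$ does not increase. The old $\sigma$ now violates (2), so the cover changes. By (G), $w$ strictly decreases.

Since the multipliers do not depend on how the restricted primal is solved, we may solve it by augmenting paths. Errors then never increase, and a node with positive error has had $\sigma_v=1$ throughout. Let $t$ be the accumulated step length. At every point of a dual step, (3) holds with $\lambda=2t$ and $y_v=\pi^0_v+t-\pi_v$.

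Thus each dual step traces a linear piece of $\Psi$ with slope $\sum x_{ij}$, and these slopes strictly increase. The final solution, with $w=0$, gives the last and unbounded piece. ∎

## 3. THE DOUBLING CONFIGURATION

Fix a feasible start and a number $\kappa>0$. A *block* is a set of at least two nodes, connected by tight arcs that each carry a flow of at least $\kappa$. These flows must meet all margins in the block exactly, except that one node falls short by a positive amount, the *excess*. The block is a *surplus* block if this node is a source, and a *deficit* block otherwise. An arc $P\to P'$ between blocks goes from a source of $P$ to a sink of $P'$.

Suppose that $S_0,\dots,S_k$ are surplus blocks and $D_0,\dots,D_k$ are deficit blocks, all disjoint. Let $A_r$ be the total excess of $S_0,\dots,S_r$, and $B_r$ that of $D_0,\dots,D_r$. We impose three conditions.

(a) There is an arc $S_0\to D_0$ with $\bar c=\gamma_0>0$. For $1\le r\le k$ there are tight arcs $S_{r-1}\to S_r$ and $D_r\to D_{r-1}$, an arc $S_r\to D_{r-1}$ with $\bar c=\gamma_r$, and an arc $S_{r-1}\to D_r$ with $\bar c=\gamma'_r$. Put $\gamma'_0=0$.

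(b) Every other arc not inside a block either has $\bar c\ge\gamma_k+\gamma'_k$, or joins the same ordered pair of blocks as an arc in (a) and has the same $\bar c$.

(c) We have $5\max(A_k,B_k)\le\kappa$ and, for $1\le r\le k$,

$$\gamma_{r-1}+\gamma'_{r-1}<\min(\gamma_r,\gamma'_r),\qquad A_{r-1}+B_{r-1}\le\min(A_r,B_r).$$

This is an uncapacitated form of Zadeh's network [9]; see also [1, 4].

**Lemma 2.** *Under (a), (b), and (c), the algorithm takes at least $2^k$ iterations.*

*Proof.* A *plan of level $r$* with parameters $(\lambda,F)$ consists of prices $p\in[0,\lambda]$ on the blocks of index at most $r$, and nonnegative flows on the arcs of (a) between these blocks, such that:

- $p(S_r)=0$ and $p(D_r)=\lambda$;
- $p(P')-p(P)\le\bar c$ on each arc $P\to P'$, with equality if the arc carries flow;
- each block of index less than $r$ exactly disposes of its surplus or fills its deficit;
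- the total flow from surplus blocks to deficit blocks is $F\le\min(A_r,B_r)$.

Then $S_r$ is left with surplus $A_r-F$, and $D_r$ with deficit $B_r-F$.

We claim that at level $r$ there are $2^r$ values of $\lambda$ in $(0,\gamma_r+\gamma'_r]$, each admitting plans for a nondegenerate interval of values of $F$. At level 0, take $\lambda=\gamma_0$ and $0\le F\le\min(A_0,B_0)$.

A plan obtained at level $r-1$ has $\lambda<\min(\gamma_r,\gamma'_r)$, and it extends in two ways.

In the first, send $A_{r-1}-F$ along $S_{r-1}\to S_r$ and $B_{r-1}-F$ along $D_r\to D_{r-1}$, keeping the old prices. The parameters remain $(\lambda,F)$. The two unused new arcs have price difference $\lambda$, which is less than their reduced costs.

In the second, send $A_{r-1}-F$ along $S_{r-1}\to D_r$ and $B_{r-1}-F$ along $S_r\to D_{r-1}$, and add $\gamma_r-\lambda$ to the old prices. The parameters become

$$(\gamma_r+\gamma'_r-\lambda,\ \ A_{r-1}+B_{r-1}-F).$$

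The two arcs used have price differences $\gamma'_r$ and $\gamma_r$. The other two have the negative differences $\lambda-\gamma_r$ and $\lambda-\gamma'_r$. The new value of $\lambda$ exceeds $\max(\gamma_r,\gamma'_r)$, so it exceeds all the shifted prices and differs from every value of the first kind. This proves the claim.

A plan of level $k$ so constructed gives a solution of (1). Place the remaining surplus on a source of $S_k$ and the remaining deficit on a sink of $D_k$. Ship nothing at nodes outside the blocks. Within each block, restore the equations by changing the flows on a spanning tree. At most five amounts must be accommodated, each at most $\max(A_k,B_k)$, so the flows remain nonnegative.

Put $y=p(P)$ on the sources of a block $P$, $y=\lambda-p(P)$ on its sinks, and $y=0$ elsewhere. With (b), this satisfies (3). The total shipment is $F$ plus a constant, and $F$ ranges over an interval, so $\lambda$ is a breakpoint of $\Psi$. Now apply Lemma 1. ∎

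## 4. THE PROBLEM WITH RANDOM COSTS

In this section the costs are independent and uniform on $[0,1]$. Fix $0<\tau<1/4$ and an odd integer $\ell\ge8/\tau$. Constants may depend on $\tau$ and $\ell$. Put

$$\delta=n^{\tau-1},\qquad k=\lceil n^{1/2-2\tau}\rceil,\qquad h=\lceil\sqrt n\,\rceil .$$

An arc between ordinary nodes is *cheap* if its cost is less than $\delta$. Its *scaled cost* is its cost divided by $\delta$.

Our blocks will be paths of cheap arcs. Along a path $v_0,v_1,\dots$, define *states* $z_t=(u_t,f_t)$ from an initial state $z_0$ by

$$z_t=X_t-z_{t-1},\qquad X_t=(\text{scaled cost of }v_{t-1}v_t,\ \ d_{v_t}). \tag{4}$$

If $\delta u_t$ is the dual value at $v_t$ and $f_t$ is the flow on $v_tv_{t+1}$, then (4) says that the arcs are tight and the margins are met. We shall keep the states in the square $Q=[0.1,0.4]^2$, returning regularly to $Q_0=[0.2,0.3]^2$.

A *piece* consists of a source and a sink, its *terminals*, joined by 16 internally disjoint *routes* of $\ell$ cheap arcs each. Suppose that a further node $v_0$ is linked by a cheap arc to one terminal, the *entry*. The other terminal is the *exit*. Given a set $Z$ of states at $v_0$, let $Z'$ be the set of states in $Q_0$ reached at the exit from $Z$, along some route, with all intermediate states in $Q$.

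**Lemma 3.** *Let the margins of the piece, and the scaled costs of its arcs and of the link, be independent and uniform on $[0,1]$. There are constants $V_0,c_0>0$ such that each of the following conclusions holds with probability at least $c_0$.*

*(i) If $Z\subset[0,\frac12]^2$ is an axis-parallel square of side at most $0.01$, then $Z'$ contains a translate of $Z$.*

*(ii) If $Z\subset Q_0$ has area $V\le V_0$, then $Z'$ has area at least $2V$.*

*(iii) Let $Z\subset Q_0$ have area $V_0$, let $u^*\in[0.1,0.4]$, and let $g$ be another independent uniform variable. Then some state of $Z$ leads to the exit state $(g-u^*,0)$, with $g-u^*\in[0.1,0.4]$ and all intermediate states in $Q$.*

*Proof.* Put $\nu=1/(40\ell)$ and $V_0=\nu^2/30$.

For (ii), condition on all the data lying within $\nu$ of $1/2$, an event of constant probability. The map $z\mapsto(\frac12,\frac12)-z$ preserves $Q_0$, and the accumulated deviation from it is at most $(\ell+1)\nu\le1/30$ in each coordinate. Hence the intermediate states lie in $Q$.

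A route applies (4) an even number of times, so it acts as a translation by a vector $Y$. The coordinates of $Y$ are independent, symmetric, and at most $1/30$ in absolute value. Each point of $Q_0$ therefore stays in $Q_0$ with probability at least $1/4$.

Each route has an arc and a node of its own. The difference of the translations of two routes thus has density at most $(2\nu)^{-2}$. By inclusion and exclusion,

$$\mathbb E\,\mathrm{area}(Z')\ \ge\ 16\cdot\frac V4-\binom{16}{2}\frac{V^2}{4\nu^2}\ \ge\ 3V .$$

The area is at most $16V$, so it is at least $2V$ with conditional probability at least $1/14$.

For (i), require instead that $X_1$ lie within $\nu$, in each coordinate, of the center of $Z$ plus $(\frac14,\frac14)$. Restrict the other data as before. Any one route then carries all of $Z$ into $Q_0$.

For (iii), restrict all data as in (ii), except the margin $d$ of the exit. Along one fixed route, consider the pairs consisting of the value of $u$ at the exit and the flow into the exit. They form a congruent copy of $Z$ inside $Q$. The point $(g-u^*,d)$ is uniform on a unit square containing $Q$, so it lies in this copy with probability $V_0$. In that case the exit state is $(g-u^*,0)$. ∎

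**Theorem 1.** *Let the costs and the ordinary margins be independent and uniform on $[0,1]$, and fix $0<\tau<1/4$. With high probability there is a feasible start $\pi$ such that*

$$\max_v|\pi_v|\le n^{\tau-1}\qquad\text{and}\qquad T(\pi)\ge2^{\,n^{1/2-2\tau}} .$$

*Proof.* We first collect many disjoint pieces, and then link some of them into blocks.

*The pool.* Color each cheap arc red or blue by an independent fair coin. Reveal which arcs are red, but not their costs.

Every nonempty subgraph of a piece, with $v$ nodes and $e$ arcs, satisfies

$$n^v\delta^e=n^{v-e+\tau e}\ge n .$$

For a forest this follows from $v-e\ge1$. Otherwise $e\ge2\ell$ and $v-e\ge-14$, which suffices.

Let $\mu$ be the expected number of red pieces. Summing over the possible intersections, the expected number of ordered pairs of red pieces with a common node, equal pairs included, is $O(\mu^2/n)$. This also bounds the variance of the number of red pieces. The expected number of pieces with an additional red arc among their nodes is $O(\delta\mu)$.

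With high probability, therefore, at least $\mu/4$ red pieces have no additional red arc, and there are at most $\mu^2\log n/(16n)$ intersecting ordered pairs. By Turán's theorem, at least $n/\log n$ of these pieces are pairwise disjoint. They form the *pool*.

Given the red arcs, every other arc between ordinary nodes is blue independently, with probability $\delta/(2-\delta)$. The margins, and the scaled costs of cheap arcs, are still independent and uniform.

*One step.* Pieces will be *accepted* one at a time, and all nodes of accepted pieces are called *used*. One auxiliary sink, outside the pool, is used from the outset; discard a piece if necessary to obtain it. There will be $O(kh)=O(n^{1-2\tau})$ steps.

A step begins at a used node, the *tip*, which has not been a tip before. Discard all pool pieces joined by a red arc to a used node. For each remaining piece, take as entry the terminal on the side opposite to the tip, and reveal whether the link from the tip to the entry is blue. If it is, the piece is a *candidate*.

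For each candidate, reveal its margins, its blue arcs to itself and to used nodes, and the costs of these arcs and of its own arcs. Call it *clean* if the link is its only such blue arc. All candidates leave the pool, and one of them will be accepted.

With high probability no node has more than $2n^\tau$ cheap arcs. In that event only $O(n^{1-\tau})$ pieces ever leave the pool. We may thus declare failure if the pool falls below $n/(2\log n)$ pieces, at a loss of $o(1)$ in probability.

Beyond the red arcs, all that is known about a piece still in the pool is that some of its arcs to former tips are not blue. Given the past, the outcomes for different pool pieces are independent. A candidate is clean with probability $1-O(\delta n^{1-2\tau})=1-o(1)$, and its data have the distribution required in Lemma 3.

Hence each pool piece is a clean candidate satisfying (i), or (ii), as desired, with probability $\Omega(\delta)$. The probability that there is none is at most

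$$\exp(-\Omega(n^\tau/\log n)). \tag{5}$$

*The blocks.* We build $S_0,D_0,S_1,D_1,\dots$ in this order. Each is a path through at least $h$ pieces, whose entries are its *ports*. The ports of $S_r$ will be sources, and those of $D_r$ sinks. For $r\ge1$:

- $S_r$ is begun from a port of $D_{r-1}$ and closed on a port of $S_{r-1}$;
- $D_r$ is begun from a port of $S_{r-1}$ and closed on a port of $D_{r-1}$.

The block $S_0$ is begun from the auxiliary sink, to which we assign $u=1/4$, and $D_0$ is begun from a port of $S_0$. These two blocks are not closed on ports. The nodes at which a block is begun and closed do not belong to it. Each block supplies at most two initial tips, so at least $h-2$ of its ports are never tips.

Put $\eta=5^{-k}/1000$ and $W_r=(5^r\eta,\ 2\cdot5^r\eta)$. To build a block of index $r$ from a node whose first state coordinate is $u$, take the initial set

$$Z=(u+W_r)\times W_r. \tag{6}$$

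In the first step, accept a clean candidate satisfying (i). In the next $h-1$ steps, accept clean candidates satisfying (ii). Each time, make the new exit the tip and replace $Z$ by $Z'$, reduced if necessary to area $V_0$. The initial area is at least $\eta^2$, and $k=o(h)$. After these steps the area is therefore $V_0$.

We now look for a *closing* candidate. Besides the link, it must have exactly one blue arc to itself or to used nodes. This arc must join its exit to a port of the prescribed block that has never been a tip. The candidate must also satisfy (iii), where $g$ is the scaled cost of this arc and $u^*$ is the first state coordinate of the port.

Each pool piece is a closing candidate with probability $\Omega(\delta\cdot h\delta)$. A step therefore finds one with probability $\Omega(n^{2\tau-1/2}/\log n)$. If there is none, accept a clean candidate satisfying (ii), which maintains the area $V_0$, and try again. The probability that $h$ such steps find no closing candidate is at most

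$$\exp(-\Omega(n^{2\tau}/\log n)). \tag{7}$$

For $S_0$ and $D_0$, finish instead with a clean candidate satisfying (iii), using $u^*=1/4$ and an independent auxiliary variable $g$ for each candidate. Estimate (5) applies to this step.

By (5) and (7), all blocks are completed with high probability. On completing a block, fix an initial state in (6) and a choice of routes that lead to its final state. This determines its path and the states of its ports before the next block is begun.

*The start.* Put $\pi_v=\delta u$ at each node $v$ of the chosen paths, where $u$ is its first state coordinate. Put $\pi_v=-\delta$ at all other nodes, including the auxiliary sink and the balancing node.

Each path has tight arcs with flows at least $\kappa=0.1$. Its final flow coordinate is zero, so all its margins are met except that its first node falls short by the initial flow coordinate. It is thus a block of the required kind, with excess in $W_r$.

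The closing arcs are tight. By (6), the arc that begins a block of index $r$ from a port has reduced cost in $\delta W_r$. These are exactly the arcs of (a). Every other arc between nodes of the blocks is not cheap, and so has reduced cost at least $0.2\delta$. Every arc with an end outside the blocks has reduced cost at least $0.6\delta$.

Hence $\pi$ is feasible, and (b) holds because $\gamma_k+\gamma'_k<0.004\delta$. Finally,

$$\gamma_{r-1}+\gamma'_{r-1}<5^r\eta\delta,\qquad A_{r-1}+B_{r-1}<5^r\eta,\qquad A_k,B_k<0.0025,$$

which gives (c). Lemma 2 completes the proof. ∎

## 5. THE UPPER BOUND

Now let the costs be arbitrary and fixed. The function $\Psi$ is a maximum over the vertices of a polytope that does not depend on $\bar c$. A slope that is optimal on an interval therefore remains optimal on an interval after a small change of $\bar c$. By Lemma 1, $T^*$ is lower semicontinuous in the costs; the start may be lowered slightly to keep it feasible.

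Our probability estimate will be uniform in the costs. By Fatou's lemma, we may thus assume that no cycle has alternating cost zero. The tight arcs of any dual solution then form a forest, and every transportation problem on a subset of the nodes has at most one optimal solution.

We divide the iterations into single pivots. Adjoin nodes $s$ and $t$. Regard the error of a source $i$ as flow on an arc $i\to s$, and the error of a sink $j$ as flow on an arc $t\to j$. A *basis* consists of two disjoint trees covering all nodes, one containing $s$ and the other $t$. It carries a solution of (1) that is positive exactly on its arcs, and its transportation arcs are tight. Initially $x=0$.

Given a basis, put $\sigma=1$ on sources in the tree of $s$ and on sinks in the tree of $t$, and $\sigma=-1$ elsewhere. Then $w=\sum d_v\sigma_v$. Take the largest feasible dual step along $\sigma$, possibly of length zero, and add one arc that limits the step. This arc joins the two trees. Augment along the resulting path from $s$ to $t$ until a flow vanishes.

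Unless $w$ becomes zero, exactly one flow vanishes. For two vanishing flows would cut off a set of nodes with equal supply and demand, which by (G) would contain every source and sink. We thus obtain a new basis with smaller $w$.

When the step length is positive, $\sigma$ satisfies (2) and is optimal, so the step is an iteration of the algorithm. Hence the number of bases is at least $T(\pi)$.

**Lemma 4.** *Suppose that, among $q$ consecutive bases, all but at most $r$ arcs of the first belong to every one. Then $q\le8\cdot2^{r/2}$.*

*Proof.* Call the components of the forest of common arcs *atoms*. There are at most $r$ atoms besides those of $s$ and $t$.

Suppose that a fixed tree $S$, containing $s$ and made up of whole atoms, belongs to all bases in some interval. Each augmenting path between bases of that interval leaves $S$ once and does not return. Flows on arcs directed out of $S$ can therefore only increase, and flows on arcs directed into $S$ can only decrease. Each such arc is basic during a final or an initial segment of the interval.

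Take the longest segment of each kind. On each of them, $S$ can be enlarged by a fixed arc and one atom. Outside them, $S$ is the whole tree of $s$. This determines $w$, so at most one basis lies outside them. If the two segments overlap, shorten one.

Begin with the atom of $s$ and repeat this subdivision $m=\lfloor r/2\rfloor+1$ times. We obtain fewer than $2^{m+1}$ intervals. Each is a single basis or has $m$ further atoms attached to $s$ throughout. Do the same for $t$.

The common refinement of the two subdivisions has fewer than $2^{m+2}$ intervals. Since $2m>r$, each is a single basis. ∎

Call $s$, $t$, and the balancing node the *ground nodes*. A spanning forest is *grounded* if each of its trees contains exactly one ground node.

**Lemma 5.** *Fix positive numbers $\eta_1,\dots,\eta_R$, where $1\le R\le N$. Consider the event that some grounded forest, whose transportation arcs are tight for a feasible dual solution, carries nonnegative flows meeting all ordinary margins and has $R$ distinct arcs with flows at most $\eta_1,\dots,\eta_R$. Its probability is at most*

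$$3\cdot2^N N^{5R}\,\eta_1\cdots\eta_R .$$

*Proof.* Delete the $R$ arcs. Let $U$ be the set of nodes now separated from the ground nodes, and let $H$ be the remaining forest on $U$. It has $R$ components.

Let $M_H$ be its 0–1 incidence matrix, and let $\chi_r$ be the indicator of the ends in $U$ of the $r$th deleted arc. The margins on $U$ have the form

$$d_U=M_Hx+\sum_r f_r\chi_r,\qquad x\ge0,\quad 0\le f_r\le\eta_r .$$

The matrix of this system is square, and removing leaves shows that its determinant is $\pm1$. For fixed $U$, $H$, and $\chi_1,\dots,\chi_R$, the probability is therefore at most $V(H)\,\eta_1\cdots\eta_R$, where

$$V(H)=\mathrm{vol}\{x\ge0:\ M_Hx\le1\}.$$

There are at most $2^N$ choices of $U$ and $N^{2R}$ choices of the $\chi_r$. It remains to show, for each $U$, that

$$\sum_H V(H)\le3N^{3R}. \tag{8}$$

The sum is over the spanning forests of $U$ with $R$ components that are tight for some feasible dual solution on $U$. This family depends only on the costs.

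If $U$ contains only sources or only sinks, the sum is at most 1. Otherwise each $H$ extends to a spanning tree $K$ that is tight for a feasible dual solution on $U$: pass to a minimal face of the dual polyhedron.

Fix a node of $U$, and let $M'_K$ be $M_K$ with the unit column of this node appended. Its determinant is $\pm1$. The cones generated by the matrices $M'_K$ have disjoint interiors. Indeed, the coefficient of the appended column is determined by the difference between supply and demand, so a common interior point would give two optimal solutions of one transportation problem. Consequently

$$\sum_K\mathrm{vol}\{x\ge0:\ M'_Kx\le1+1/N\}\le(1+1/N)^N<3 .$$

The term for $K$ is at least $N^{-2R}V(H)$, since the $R$ additional variables may take any values in $[0,N^{-2}]$. Each $K$ contains at most $N^R$ forests $H$. This proves (8). ∎

**Theorem 2.** *Let the costs be arbitrary and fixed, and let the $N$ ordinary margins be independent and uniform on $[0,1]$. With probability tending to 1, uniformly in the costs,*

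$$T^*\le N^{13}\,2^{\sqrt N}.$$

*Proof.* Put $L=\lfloor\sqrt N+13\log N\rfloor$, and suppose that some start gives at least $2^L$ bases. Let $F_j\le N/2$ be the total shipment at the $j$th basis. There is an index $j\le2^{L-1}$ such that

$$F_{j+q}-F_j\le Nq\,2^{-L}\qquad(1\le q\le2^{L-1}). \tag{9}$$

Otherwise, begin at $j=1$ and repeatedly advance by a $q$ violating (9), until the index exceeds $2^{L-1}$. The shipment would increase by more than $N/2$.

For $1\le r\le2L-7$, take $q=\lfloor8\cdot2^{(r-1)/2}\rfloor\le 2^{L-1}$. By Lemma 4, at least $r$ arcs of basis $j$ have their flow reduced to zero within the next $q$ pivots. A pivot changes each flow by at most the increase in shipment. By (9), the $r$th smallest flow of basis $j$ is therefore at most $8N\,2^{(r-1)/2-L}$.

Consider the path in this basis from the balancing node to $s$ or $t$. Push flow along it so as to cancel its smallest flow, and delete the arc concerned. Every other flow stays nonnegative and at most doubles, and the ordinary margins are still met.

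The result is a grounded forest whose $r$th smallest flow is at most

$$\eta_r=16N\,2^{r/2-L}\qquad(1\le r\le R=2L-8).$$

Since $\sum_{r\le R}(r/2-L)=-L^2+L/2+14$, Lemma 5 bounds the probability of this event by

$$2^{\,N-L^2+12L\log N+O(L)} .$$

Here $L^2-N\ge L(L-\sqrt N)\ge L(13\log N-1)$, so the bound tends to zero. ∎

We may condition on the costs in Theorem 2, and take $\tau$ arbitrarily small in Theorem 1. This gives the following result.

**Corollary.** *If the costs and the ordinary margins are independent and uniform on $[0,1]$, then $T^*=2^{n^{1/2+o(1)}}$ with high probability.*

Whether $\log T^*$ is of exact order $\sqrt n$ for uniform costs is not settled here.

## 6. COSTS THAT ATTAIN THE BOUND

Theorem 2 allows one binary choice for each node. To match it, we need a subset-sum lemma that wastes almost none of these choices.

**Lemma 6.** *There is a constant $C$ with the following property. Let $W\subset(0,\frac12)$ be an interval of length $\omega$, where $2^{-N}\le\omega\le N^{-6}$. Let $a_1,\dots,a_m,b_1,\dots,b_m$ be independent and uniform on $[0,1]$, where*

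$$m\ge\tfrac12\log(1/\omega)+C\log N .$$

*Then, with probability $1-O(N^{-2})$, there are index sets $I,J$ with $\sum_Ia_i-\sum_Jb_j\in W$.*

*Proof.* Let $m_0$ be the largest integer with $4^{m_0}\omega\le N^{-6}$. Consider the $M=\binom{2m_0}{m_0}$ sums of $m_0$ numbers chosen from $a_1,\dots,a_{m_0},b_1,\dots,b_{m_0}$. Cover their range by at most $N$ cells of length $1/2$.

By exchangeability, $a_1+\dots+a_{m_0}$ is a uniformly chosen one of these sums. With probability at least $1-N^{-2}$, its cell therefore contains at least $M/N^3$ of them.

The expected number of ordered pairs of different sums within $\omega$ of each other is at most $2\omega M^2\le2MN^{-6}$. With probability $1-O(N^{-3})$ there are fewer than $M/(2N^3)$ such pairs.

Subtracting the sums in the cell from $a_1+\dots+a_{m_0}$ now gives at least $M/(2N^3)$ numbers of the form $\sum_Ia_i-\sum_Jb_j$. They lie in $[-\frac12,\frac12]$ and are more than $\omega$ apart. Let $Z\subset[-1,1]$ be the set of these numbers minus elements of $W$. For large $N$ its length is at least $\omega M/(2N^3)\ge N^{-11}$.

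Use the remaining pairs one at a time. With $\xi=a_i-b_i$, replace $Z$ by

$$Z\cup\big((Z+\xi)\cap[-1,1]\big).$$

It suffices that $Z$ eventually contain 0. The variable $\xi$ has density $1-|\xi|$ on $[-1,1]$.

While $Z$ has length $V\le1/4$, its expected gain is at least $V(\frac12-V)\ge V/4$, and its gain is at most $V$. The length thus grows by a factor $9/8$ with probability at least $1/7$. Once $V\ge1/4$, each pair has $-\xi\in Z$ with probability at least $1/64$. By Chernoff's inequality, $O(\log N)$ pairs suffice with probability $1-O(N^{-2})$. ∎

**Theorem 3.** *There are a constant $C'$ and, for each large $n$, a fixed cost matrix with the following property. If the $N=2n$ ordinary margins are independent and uniform on $[0,1]$, then with high probability*

$$T^*\ge N^{-C'}\,2^{\sqrt N}.$$

*Proof.* Put $k=\lceil\sqrt N-C'\log N\rceil$, $\rho=2(1+1/k)$, and $\eta=2^{-k}N^{-7}$. For $0\le r\le k$ let

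$$W_r=[\eta\rho^r,\ (1+1/k)\eta\rho^r].$$

Its length lies between $2^{r-k}N^{-8}$ and $N^{-6}$.

For each of $S_r$ and $D_r$, reserve a group of

$$m_r=\lceil(k-r)/2+(C+4)\log N\rceil$$

sources and equally many sinks. This requires $k^2/2+O(k\log N)$ nodes on each side, which is at most $n$ if $C'$ is large enough.

Give cost 0 to arcs within a group. Between groups, give all arcs in the directions listed in (a) the costs listed there, with $\gamma_0=1$ and $\gamma_r=\gamma'_r=3^r$ for $r\ge1$. Give every other arc the cost $3^{k+1}$.

By Lemma 6, with high probability every group contains a subset whose surplus or deficit, as required, lies in $W_r$. With high probability all ordinary margins are also at least $N^{-2}$, so each subset contains both a source and a sink. Put $\pi=0$ on these subsets and $\pi=-3^{k+1}$ elsewhere. This start is feasible.

Within a subset, subtract the excess from one node on the larger side, and ship amounts proportional to the products of the resulting margins. Every flow is at least $\kappa=N^{-6}$. The subsets are therefore blocks, and (a) and (b) hold.

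For (c), the inequality for the $\gamma_r$ is immediate. Also $A_k,B_k=O(N^{-7})$, and

$$A_{r-1}+B_{r-1}\le\rho\,\eta\sum_{j<r}\rho^j\le\eta\sum_{j\le r}\rho^j\le\min(A_r,B_r).$$

Lemma 2 gives at least $2^k$ iterations. ∎

## 7. NUMERICAL EXAMPLE

Table 1 illustrates Lemma 2 for $k=2$. The blocks of indices $0,1,2$ have excesses $1,2,6$ on each side, and $\gamma_0=1$, $\gamma_1=\gamma'_1=3$, $\gamma_2=\gamma'_2=9$.

**Table 1.** PLANS OF LEVEL 2

| $\lambda$ | Range of $F$ | Flow on $S_0\to D_0$ | Extensions used at levels 1, 2 |
|---|---|---|---|
| 1 | 0 to 1 | rises from 0 to 1 | first, first |
| 5 | 1 to 2 | falls from 1 to 0 | second, first |
| 13 | 4 to 5 | rises from 0 to 1 | second, second |
| 17 | 5 to 6 | falls from 1 to 0 | first, second |

The range from 2 to 4 is covered at a further breakpoint, $\lambda=9$, which the lemma does not count. Each new level repeats the preceding table and then runs through it backward. In Theorem 1 the same pattern occurs on an exponentially small scale, with the excesses and the reduced costs supplied by alternating sums of the random data.
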